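\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Jarzynski Reweighting without Transition Kernels:\\
A Short Proof for Langevin Dynamics with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training an Energy-Based Model (EBM) requires averages under a density that
changes at every parameter update. Carbone (2025) showed that explicit
Jarzynski weights recover these averages exactly from a discretized Langevin
dynamics with an additional drift. We prove this result by one change of
variables. When the noise increments are treated as velocities, each step of
the scheme consists of three shears, and the logarithm of the weight is the
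total energy lost. Since shears preserve volume, Jarzynski's original
argument for isolated systems applies. The proof needs no transition density,
backward process, or Markov property, and it holds for every step size and
every measurable drift.
\end{abstract}

\section{Introduction}

Energy-based models describe data by a density proportional to
$e^{-U_\theta}$. The gradient of their likelihood contains an average under
this density, which is usually estimated with Langevin walkers. The walkers
are biased because time is discretized and because the parameters move before
equilibrium is reached. Carbone, Hua, Coste, and Vanden-Eijnden~\cite{chcv}
corrected both errors by attaching a weight to each walker.
Carbone~\cite[Proposition~2]{carbone} extended the correction to dynamics with
an additional drift, such as those of stochastic interpolants~\cite{abv}. That
proposition is the main theorem of~\cite{carbone} and the subject of this
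note.

\paragraph{Main contributions.}
\begin{itemize}
\item A proof without kernels: we obtain the full theorem from the
translation invariance of Lebesgue measure and one difference of squares
(Section~\ref{sec:proof}).
\item A correction: the accompanying small-step
estimate~\cite[Lemma~2]{carbone}, on which the theorem does not depend, is
false as stated. Appendix~\ref{app:small} gives the correct expansion and a
counterexample.
\end{itemize}

\paragraph{Related works.}
For stochastic dynamics in discrete time, the standard route to Jarzynski's
equality compares a forward chain with a backward
one~\cite{crooks,neal01,ddj}. The proofs in~\cite{chcv,carbone} take this
route. The recent extensions of Huang~\cite{huang} and He et al.~\cite{he}
are also formulated with forward and backward kernels. The additional drift
was introduced by Vaikuntanathan and Jarzynski~\cite{vj}. It was used for
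sampling in~\cite{cmcd,nets}, where time-discrete weights appear as well.

The ideas we use come from deterministic dynamics and are not ours. The change
of variables is that of Jarzynski~\cite{jarzynski}. Lechner et
al.~\cite{lechner} noted that it remains exact for volume-preserving
integrators with any step size. For stochastic dynamics they freeze the noise,
which gives a different weight containing a Jacobian. A Langevin step is well
known to be a leapfrog step with a fresh momentum~\cite{neal11}, and
Neal~\cite{neal12} represented entire Markov chain simulations as
volume-preserving maps. Langevin path ratios are written in terms of forward
and reversed noises in~\cite{ncmc}. The closest work we know is Dai et
al.~\cite[Appendix~B]{dai}, who use volume preservation to compute weights for
unadjusted Hamiltonian moves; see also~\cite{geffner,zhang}. What we add is
the observation that the drift fits this picture if it enters the two velocity
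updates with opposite signs. The energy lost is then exactly the log-weight
of~\cite{carbone}.

\section{Energy-Based Models}

\paragraph{Setup and assumptions.}
Let $U_0,U_1,\ldots:\R^d\to\R$ be Borel functions, and write
\begin{equation}
  \rho_k=Z_k^{-1}e^{-U_k},\qquad Z_k=\int_{\R^d}e^{-U_k(x)}\,dx .
\end{equation}
We assume that every $Z_k$ is finite. Let $b_k,s_k:\R^d\to\R^d$ be Borel
vector fields.

In~\cite{carbone}, the energies are $U_k=U_{\theta_k}$ for a prescribed
sequence of parameters, $s_k=-\nabla U_k$ is the score, and $b_k$ is a drift
tied to the densities by a continuity equation. That paper also assumes a
bounded Hessian, a confinement condition ensuring $Z_k<\infty$, and a bound on
the step size. Its setting is therefore a special case of ours.

\paragraph{Cross-entropy minimization.}
For a data density $\rho_*$, the training objective and its gradient at
$\theta_k$ are
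\[
  \log Z_k+\E_{\rho_*}[U_{\theta_k}]
  \qquad\text{and}\qquad
  \E_{\rho_*}[\partial_\theta U_{\theta_k}]
  -\E_{\rho_k}[\partial_\theta U_{\theta_k}].
\]
The data supply the averages under $\rho_*$, so the sampler must supply $Z_k$
and $\E_{\rho_k}[\partial_\theta U_{\theta_k}]$. Whenever we write the latter,
we assume that it exists.

\section{Preliminaries: shears}

\begin{defi}
A shear of $\R^d\times\cdots\times\R^d$ is a map that adds to one block of
coordinates a Borel function of the other blocks, and leaves those unchanged.
\end{defi}

\begin{Lemma}\label{lem:shear}
If $T$ is a finite composition of shears, then
$\int F(Tz)\,dz=\int F(z)\,dz$ for every Borel function $F\ge0$.
\end{Lemma}

\begin{proof}
It suffices to treat one shear. By Tonelli's theorem we may integrate first
over the modified block, on which the shear is a translation.
\end{proof}

\section{Main results}

\subsection{Langevin Dynamics with Drift as a Volume-Preserving Map}
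\label{sec:proof}

\begin{prop}[cf.\ Proposition~2 in~\cite{carbone}]\label{prop:main}
Let $h,\eps>0$. Take independent random variables $X_0\sim\rho_0$ and
$\xi_0,\xi_1,\ldots\sim N(0,I_d)$, put $A_0=0$, and iterate
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
  X_{k+1}&=X_k+h\,[b_k(X_k)+\eps s_k(X_k)]+\sqrt{2\eps h}\,\xi_k,\\
  A_{k+1}&=A_k+\zeta_k(X_k,X_{k+1}),
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{eq:zeta}
\begin{aligned}
  \zeta_k(x,y)={}&U_k(x)-U_{k+1}(y)
   +\frac12(x-y)\cdot\Big(\frac{b_k(x)-b_{k+1}(y)}{\eps}
   +s_k(x)+s_{k+1}(y)\Big)\\
  &+\frac h4\Big(\frac{|b_k(x)|^2-|b_{k+1}(y)|^2}{\eps}
   +\eps\big[|s_k(x)|^2-|s_{k+1}(y)|^2\big]\Big)\\
  &+\frac h2\big(b_k(x)\cdot s_k(x)+b_{k+1}(y)\cdot s_{k+1}(y)\big).
\end{aligned}
\end{equation}
For every $k\ge0$ and every Borel function $\varphi$ that is nonnegative or
$\rho_k$-integrable,
\begin{equation}\label{eq:main}
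  \E\big[\varphi(X_k)e^{A_k}\big]
  =\frac1{Z_0}\int_{\R^d}\varphi(x)e^{-U_k(x)}\,dx .
\end{equation}
In particular, when $U_k=U_{\theta_k}$,
\begin{equation}\label{eq:ebm}
  Z_k=Z_0\,\E[e^{A_k}],\qquad
  \E_{\rho_k}[\partial_\theta U_{\theta_k}]
  =\frac{\E[\partial_\theta U_{\theta_k}(X_k)e^{A_k}]}{\E[e^{A_k}]} .
\end{equation}
\end{prop}

\begin{proof}
The case $k=0$ is immediate, so fix $k\ge1$. For a position $x\in\R^d$ and
velocities $v=(v_0,\ldots,v_{k-1})\in\R^{kd}$, define the total energy at time
$j$ by
\[
  H_j(x,v)=U_j(x)+\frac{|v|^2}{4\eps h}.
\]
The random input $z=(X_0,\sqrt{2\eps h}\,\xi_0,\ldots,\sqrt{2\eps h}\,\xi_{k-1})$
has density $e^{-H_0}/(cZ_0)$, where $c=\int e^{-|v|^2/(4\eps h)}dv$.

Let $T$ be the map that performs the following three shears from left to
right, for $j=0,\ldots,k-1$ in turn:
\begin{equation}\label{eq:shears}
  v_j\leftarrow v_j+h\,(\eps s_j+b_j)(x),\qquad
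  x\leftarrow x+v_j,\qquad
  v_j\leftarrow v_j+h\,(\eps s_{j+1}-b_{j+1})(x).
\end{equation}
On the input $z$, round $j$ moves the position from $x=X_j$ to $y=X_{j+1}$.
It changes $v_j$ from $y-x-hf$ to $y-x+hg$, where $f=(\eps s_j+b_j)(x)$ and
$g=(\eps s_{j+1}-b_{j+1})(y)$. Hence $H_j$ before the round minus $H_{j+1}$
after it equals
\begin{align*}
  &U_j(x)-U_{j+1}(y)+\frac{|y-x-hf|^2-|y-x+hg|^2}{4\eps h}\\
  &\qquad=U_j(x)-U_{j+1}(y)+\frac{(x-y)\cdot(f+g)}{2\eps}
   +\frac{h\,(|f|^2-|g|^2)}{4\eps}
  \;=\;\zeta_j(x,y),
\end{align*}
the term in $|f|^2-|g|^2$ being the last two lines of~\eqref{eq:zeta}.
Summing over $j$ gives $A_k=H_0(z)-H_k(Tz)$.

Regard $\varphi\ge0$ as a function of $(x,v)$ that depends only on $x$. By
Lemma~\ref{lem:shear},
\[
  \E\big[\varphi(X_k)e^{A_k}\big]
  =\frac1{cZ_0}\int\big(\varphi e^{-H_k}\big)\circ T
  =\frac1{cZ_0}\int\varphi e^{-H_k}
  =\frac1{Z_0}\int_{\R^d}\varphi e^{-U_k}.
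\]
For integrable $\varphi$, take positive and negative parts. The choices
$\varphi=1$ and, componentwise, $\varphi=\partial_\theta U_{\theta_k}$
give~\eqref{eq:ebm}.
\end{proof}

With $b_k=0$, $s_k=-\nabla U_k$, and $\eps=1$, this is the identity
of~\cite{chcv} for the unadjusted Langevin algorithm.

\subsection{Comparison with the Kernel Argument}

The proof in~\cite{carbone} has five ingredients:
\begin{enumerate}
\item the transition density of the scheme;
\item a normalized backward transition density;
\item the algebra that expresses $\zeta_k$ through the ratio of these
densities;
\item the Markov property, which factorizes the law of the path;
\item the integration of $x_0,x_1,\ldots,x_{k-1}$ against the backward
densities, in that order.
\end{enumerate}
The shortest version we know replaces the path integral by an induction on
$k$, as is customary for sequential Monte Carlo samplers~\cite{ddj}. It still
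uses all five, with one conditioning and one backward integration per step.
Quoting a general identity such as~\cite[Proposition~1]{huang} leaves the
first three to be done and moves the last two into the quoted result.

In our proof the third ingredient remains, as the difference of squares, since
the explicit formula~\eqref{eq:zeta} has to be recognized. The other four are
replaced by the shears~\eqref{eq:shears}. Probability enters only through the
density of the independent inputs, and the last integral factorizes because
$H_k$ is a function of $x$ plus a function of $v$.

\section{Discussion and Future Perspectives}

The reweighting identity with drift is an instance of Jarzynski's equality for
a deterministic, volume-preserving system. The kernel argument is itself
short, and the two proofs are related: the final velocities are, up to sign,
the noises of the backward chain. The simplification we claim is in the number
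of objects and probabilistic facts required. Kernels remain the more general
tool. In particular, we claim no simplification for the arbitrary-kernel
identity recalled in~\cite[Section~3]{carbone}, or for the Gibbs transition
probabilities recorded in~\cite[Section~4.2]{carbone}.

The proof also shows where the weights can be modified. The last shear
in~\eqref{eq:shears} does not move the walker. Any other Borel function of $x$
may be used there, and the resulting energy loss is still an exact log-weight.
This choice can be tuned to reduce the variance, a question we do not study.

\appendix

\section{The weight increment for small time steps}\label{app:small}

This appendix is not needed for Proposition~\ref{prop:main}. Lemma~2
of~\cite{carbone} asserts that $A_{k+1}-A_k=O(h^{3/2})$ when the drift solves
the continuity equation. Its proof replaces a Gaussian quadratic form by its
mean and omits the derivative of $\log Z_t$. We repeat the Taylor expansion
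given there and keep both terms. A related analysis for diffusion paths
appears in~\cite{cly}.

\begin{Lemma}\label{lem:small}
Let $U(t,x)$ be $C^3$, let $b(t,x)$ be $C^2$, and put $s=-\nabla U$. Suppose
that $Z_t=\int e^{-U(t,x)}dx$ is finite and differentiable, and that
$\rho=e^{-U}/Z_t$ satisfies $\partial_t\rho+\nabla\cdot(b\rho)=0$. Fix
$t,x,\xi,\eps$ and set $y=x+h(b+\eps s)(t,x)+\sqrt{2\eps h}\,\xi$. Let the
indices $k$ and $k+1$ in~\eqref{eq:zeta} refer to the times $t$ and $t+h$.
Then, as $h\to0$,
\[
  \zeta_k(x,y)
  =h\big[\partial_t\log Z_t+\xi\cdot(\nabla b)\xi-\nabla\cdot b\big]
  +O(h^{3/2}),
\]
with the derivatives of $b$ evaluated at $(t,x)$.
\end{Lemma}

\begin{proof}
Write $\delta=y-x=\sqrt{2\eps h}\,\xi+O(h)$. The trapezoidal rule gives
\[
  U(t,x)-U(t,y)-\tfrac12\delta\cdot[s(t,x)+s(t,y)]=O(|\delta|^3).
\]
Replacing $(t,y)$ by $(t+h,y)$ on the left adds $-h\,\partial_tU+O(h^{3/2})$.
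The remaining term in the first line of~\eqref{eq:zeta} is
\[
  \frac1{2\eps}\,\delta\cdot[b(t+h,y)-b(t,x)]
  =h\,\xi\cdot(\nabla b)\xi+O(h^{3/2}).
\]
The second line is $O(h^{3/2})$, and the third is $h\,b\cdot s+O(h^{3/2})$.
Finally, dividing the continuity equation by $\rho$ gives
$-\partial_tU+b\cdot s=\partial_t\log Z_t-\nabla\cdot b$.
\end{proof}

For a counterexample to the $O(h^{3/2})$ estimate, take $d=2$ and the
time-independent fields
\[
  U(x)=\tfrac12x_1^2+x_2^2,\qquad b(x)=(-2x_2,\,x_1).
\]
The energy satisfies the assumptions of~\cite{carbone}. Since
$\nabla\cdot b=b\cdot\nabla U=0$, we also have
$\nabla\cdot(b\rho)=0=\partial_t\rho$. For $\xi=(\xi^{(1)},\xi^{(2)})$,
Lemma~\ref{lem:small} gives $\zeta_k(x,y)/h\to-\xi^{(1)}\xi^{(2)}$, which is
almost surely nonzero when $\xi$ is standard Gaussian. The increment is
therefore of order $h$.

\end{document}
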